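\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=20mm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newcommand{\n}[1]{\left\|#1\right\|_1}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

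\title{The Price of Efficiency in $\ell_1$-Regression\\ of Nonnegative Compressible Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for efficient decoders in compressed sensing usually assume a null space property, expansion or a near isometry. We ask what can be done if one only knows that robust recovery is possible at all. Let $\A$ be a non-negative matrix with column sums at most one. Suppose that some decoder, of arbitrary running time, recovers all non-negative $K$-sparse signals with an $\ell_1$-error of at most $\tau$ times the $\ell_1$-norm of the noise. We prove that non-negative signals can then be recovered stably and robustly at sparsity $S$ in polynomial time, with constants $\mathcal O(\tau)$, as soon as $K\geq C\tau^2S\min\{\Lambda,S\}$. Here $\Lambda$ measures the irregularity of $\A$; for the random walk matrix of a bipartite graph it is the ratio of the largest to the smallest left degree. The order $\Lambda S$ is attained by non-negative least absolute deviation (NNLAD), which has no parameter. The order $S^2$ is attained by a new decoder whose only parameter is $\tau$. Under the randomized exponential time hypothesis both exponents are optimal: for $\Lambda\leq S^\lambda$ with $0<\lambda\leq1$, the order $S^{1+\lambda-\eps}$ does not suffice in the worst case, even without noise and with a constant $\tau$ that depends only on the exponent of the running time. The same methods give the sparsity $S/\eps^2$ for $\eps$-approximate solutions of non-negative systems that was conjectured by Bhaskara, Suresh and Zadimoghaddam, and a matching lower bound under the same hypothesis when $\eps$ is part of the input.
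\end{abstract}

\section{Introduction}
A sparse signal can be recovered from few linear measurements, but most decoders have to be told the noise level, the norm of the signal or its sparsity. For non-negative signals this can be avoided. Kueng and Jung \cite{KJ} showed it for non-negative least squares. Petersen, Bah and Jung \cite{PBJ} showed it for the non-negative least absolute deviation
\begin{equation}\tag{NNLAD}
\operatorname*{argmin}_{\z\geq0}\ \n{\A\z-\y},
\end{equation}
when $\A$ is the random walk matrix of a lossless expander, and they proposed this decoder for pooled viral testing.

Both results start from a null space property. They therefore say that a tuning-free decoder can replace basis pursuit denoising on matrices for which the latter already works. A more demanding benchmark is the best decoder for the given matrix, which may be tuned to the sparsity and may take exponential time. This leads to the following question.
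\begin{quote}
If a non-negative matrix permits robust recovery of non-negative sparse signals by some decoder, does it permit efficient recovery without knowledge of the signal or the noise?
\end{quote}

\subsection{Our Contribution}
The answer is yes, at the price of a loss in sparsity, and we determine the exponent of this loss under a standard complexity hypothesis. Let $\A\geq0$ have column sums at most one, and let some decoder recover non-negative $K$-sparse signals with noise amplification $\tau$. We do not assume that $\tau$ is close to one.

First, the NNLAD has a uniform, stable and robust guarantee at sparsity $S$ with constants $\mathcal O(\tau)$ if $K\geq6\tau^2\Lambda S$ (Theorem \ref{T:NNLAD}). Left regular graphs have $\Lambda=1$. On every such graph the NNLAD thus competes with all other decoders, up to factors that depend only on $\tau$.

Second, on irregular graphs the NNLAD can fail even for $S=1$. We construct a deterministic polynomial time decoder that has the same type of guarantee for every such matrix $\A$ if $K\geq514\tau^2S^2$ (Theorem \ref{T:general}). It is given the desired constant $\tau$, but not $S$, $K$ or the noise level. An example shows that the input $\tau$ cannot be removed from this guarantee.

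Third, under the randomized exponential time hypothesis neither result can be improved by a power of $S$ (Theorem \ref{T:hard}). In this sense the NNLAD is an optimal polynomial time decoder for $\Lambda\leq S$, and for general non-negative matrices there is a quadratic gap between what is identifiable and what is efficiently recoverable.

\subsection{Relations to Other Works}
Our assumption amounts to the $\ell_1$ restricted isometry property with an arbitrary distortion. That robust recovery forces this property is recorded in \cite{AGR}. The same work derives efficient recovery from the $\ell_p$ restricted isometry property for $p>1$. For $p=1$, Berinde et al.\ \cite{BGIKS} use expansion in addition. In $\ell_2$-regression a bounded restricted condition number is known to cost only a constant factor in sparsity; see \cite{AS}, and \cite{LMW} for a conditional lower bound on that factor. The algorithms there use the smoothness of the squared loss.

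The closest predecessor of Theorem \ref{T:NNLAD} is due to Khajehnejad et al.\ \cite[Theorem 3.4]{KDXH}. If any $K$ columns of a $D$-left regular matrix are linearly independent, then non-negative signals of sparsity below $K/D$ are determined by noiseless measurements. Theorem \ref{T:NNLAD} starts from quantitative independence, loses no factor $D$ and bounds the error. Further conditions for non-negative recovery are given in \cite{WXT,ZJ}. They concern all vectors with few negative entries, whereas our assumption concerns only sparse vectors.

The closest predecessor of Theorem \ref{T:general} is due to Bhaskara, Suresh and Zadimoghaddam \cite{BSZ}. If a non-negative system has a non-negative $S$-sparse solution, they find an $\mathcal O(S/\eps^3)$-sparse vector with residual at most $\eps\n{\y}$. This sparsity diverges as $\eps\to0$, so the result does not itself give exact recovery. They conjecture that the optimal trade-off is $S/\eps^2$ up to logarithmic factors. They prove a lower bound of order $S\log(1/\eps)$ unless $\mathrm P=\mathrm{NP}$, and relate the order $S/\eps^2$ to a planted set cover problem. We return to this in Subsection \ref{S:BSZ}.

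Several of our tools are borrowed. We sparsify by Maurey's empirical method \cite{Pis}, which is used in \cite{LM} to pass from sparse vectors to cones in $\ell_2$. We select the sparsity by Lepski's principle \cite{Lep}. The lower bound uses the expanders of Guruswami, Umans and Vadhan \cite{GUV}. It combines them with two familiar ideas, the comparison of rows and columns of a product code \cite{PS} and the checking of consistency through short hashes \cite{KLM}.

\section{Preliminaries}
We follow the notation of \cite{PBJ}. Thus $[N]=\{1,\dots,N\}$, the size of a set $T$ is $\#T$, and $\x|_T$ agrees with $\x$ on $T$ and vanishes elsewhere. For real $K\geq1$ let $\Sigma_K$ be the set of vectors with $\|\x\|_0\leq K$ non-zero entries, and put $d_1(\x,\Sigma_K)=\min_{\z\in\Sigma_K}\n{\x-\z}$. The columns of $\A\in\R^{M\times N}$ are $\mathbf a_n$, the unit vectors are $\e_n$, and $\one$ is the all ones vector. Inequalities, minima, absolute values and the positive and negative parts $\vv_\pm\geq0$ are taken entrywise. The symbol $\E_j$ denotes the uniform average over $j$.

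In statements about running time the inputs are rational, and $\ell$ denotes their total bit length. The \emph{randomized exponential time hypothesis} (rETH) says that for some $c>0$ no bounded error randomized algorithm decides 3-SAT on $t$ variables in time $\mathcal O(2^{ct})$. By \cite{CIKP} it implies the same, with some constant $c_0>0$, for formulas that are promised to have at most one satisfying assignment.

\section{Main Results}
We consider the matrices that describe the splitting of specimens into pools.

\begin{Definition}
A \emph{pooling matrix} is a matrix $\A\in\R_+^{M\times N}$ whose column sums are at most one. Its \emph{irregularity} is
\[
\Lambda(\A):=\max\Big\{1,\ \max_n\|\mathbf a_n\|_0\cdot\max_{m,n}A_{m,n}\Big\}.
\]
If every column is the uniform probability vector on its support, $\A$ is the \emph{random walk matrix} of a bipartite graph with left degrees $\|\mathbf a_n\|_0$.
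\end{Definition}

For a random walk matrix, $\Lambda(\A)$ is the largest left degree divided by the smallest.

\begin{Definition}
For any matrix $\A$ and $K\geq1$, let $\tau_K(\A)$ be the smallest $\tau$ such that
\[
\n{\vv}\leq\tau\n{\A\vv}\quad\text{for all }\vv\in\Sigma_K,
\]
and let $\tau_K(\A)=\infty$ if there is none.
\end{Definition}

This number describes the best decoder. Suppose that a map $Q:\R^M\to\R^N$ obeys
\begin{equation}\label{E:bench}
\n{Q(\y)-\x}\leq\tau\n{\A\x-\y}\quad\text{for all }\x\in\Sigma_K\cap\R_+^N\text{ and }\y\in\R^M.
\end{equation}
For $\vv\in\Sigma_K$ take $\y=\A\vv_+$. The choice $\x=\vv_+$ gives $Q(\y)=\vv_+$, and then the choice $\x=\vv_-$ gives $\n{\vv}\leq\tau\n{\A\vv}$. So \eqref{E:bench} implies $\tau_K(\A)\leq\tau$. Conversely, if $\tau_{2K}(\A)\leq\tau/2$, then minimizing the residual over $\Sigma_K\cap\R_+^N$ by exhaustive search achieves \eqref{E:bench}. In particular, the next two theorems apply whenever some decoder obeys \eqref{E:bench}.

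\begin{Theorem}[NNLAD Recovery Guarantee]\label{T:NNLAD}
Let $\A$ be a pooling matrix, $S\in[N]$ and $\tau\geq1$. Suppose that $\tau_K(\A)\leq\tau$ for $K=6\tau^2\Lambda(\A)S$. Then, for all $\x\in\R_+^N$ and $\y\in\R^M$, every NNLAD minimizer $\x^\#$ satisfies
\[
\n{\x-\x^\#}\leq(4\tau+1)\,d_1(\x,\Sigma_S)+4\tau\n{\A\x-\y}.
\]
\end{Theorem}
\begin{proof}See Subsection \ref{S:P1}.\end{proof}

Recall that a $D$-left regular graph is a $(K,D,\theta)$-lossless expander if every set $T$ of at most $K$ left vertices has at least $(1-\theta)D\,\#T$ neighbors. The guarantee of \cite{PBJ} needs $K=2S$ and $\theta<1/6$. With a larger constant in the order, the whole range $\theta<1/2$ is allowed.

\begin{Corollary}[Expanders]
Let $\theta<1/2$ and $\tau=(1-2\theta)^{-1}$. The bound of Theorem \ref{T:NNLAD} holds for the random walk matrix of every $(6\tau^2S,D,\theta)$-lossless expander.
\end{Corollary}
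\begin{proof}
We have $\Lambda(\A)=1$, and $\n{\A\vv}\geq(1-2\theta)\n{\vv}$ on $\Sigma_{6\tau^2S}$ by \cite{BGIKS}.
\end{proof}

At $\theta=1/2$ two columns may coincide, so this range cannot be enlarged. In the same range, the message passing decoder of \cite{CSW} has a guarantee with the factor $\mathcal O(N/S)$ in front of $d_1(\x,\Sigma_S)$.

The second theorem has no dependence on the irregularity.

\begin{Theorem}[Recovery Guarantee for All Pooling Matrices]\label{T:general}
Given a pooling matrix $\A$, an observation $\y$ and an integer $\tau\geq1$, Algorithm \ref{A:main} computes a vector $\x^\#\geq0$ deterministically in time polynomial in $\ell$ and $\tau$. For every $S\in[N]$ such that $\tau_K(\A)\leq\tau$ for $K=514\tau^2S^2$, and for every $\x\in\R_+^N$,
\[
\n{\x-\x^\#}\leq(16\tau+1)\,d_1(\x,\Sigma_S)+16\tau\n{\A\x-\y}.
\]
\end{Theorem}
\begin{proof}See Subsection \ref{S:P2}.\end{proof}

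The third theorem shows that both orders are forced by computation.

\begin{Theorem}[Lower Bound]\label{T:hard}
Assume rETH. For every $p\geq1$ there is a constant $\tau$ with the following property. Let $0<\eps<\lambda\leq1$ and $S_0\in\mathbb N$. No randomized algorithm with running time $\mathcal O(\ell^p)$ solves every instance of the following problem with probability at least $2/3$.
\begin{quote}
The input consists of an integer $S\geq S_0$, the random walk matrix $\A$ of a bipartite graph with
\[
\Lambda(\A)\leq S^\lambda\quad\text{and}\quad\tau_K(\A)\leq\tau\ \text{ for }K=S^{1+\lambda-\eps},
\]
and $\y=\A\x$ for some $\x\in\Sigma_S\cap\R_+^N$. The task is to find $\x$.
\end{quote}
\end{Theorem}
\begin{proof}See Subsection \ref{S:P3}.\end{proof}

Since $\eps$ and $S_0$ are arbitrary, rETH also excludes decoders that work at order $f(\tau)S^{1+\lambda-\eps}$ in time $f(\tau)\ell^{\mathcal O(1)}$, for any function $f$. Table \ref{Tab} collects the results. The lower bound is a worst case statement, and in its instances $N$ may be superpolynomial in $S$. We do not claim that the factor $\tau^2$ is optimal.

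\begin{table}[ht]
\centering
\begin{tabular}{l|c|c|c}
Pooling matrices & Decoder & Sufficient order & Insufficient order\\\hline
left regular graphs & NNLAD & $6\tau^2S$ & --\\
$\Lambda\leq S^\lambda$, $0<\lambda\leq1$ & NNLAD & $6\tau^2S^{1+\lambda}$ & $S^{1+\lambda-\eps}$\\
all & Algorithm \ref{A:main} & $514\tau^2S^2$ & $S^{2-\eps}$
\end{tabular}
\caption{\label{Tab}Orders $K$ for which $\tau_K(\A)\leq\tau$ permits efficient recovery at sparsity $S$. The last column assumes rETH.}
\end{table}

\subsection*{On the Role of the Parameter $\tau$}
For $\gamma\in[0,1)$ and large $L$ consider the pooling matrix and the observation
\[
\A_\gamma=\begin{pmatrix}\mathbf I_L&\frac{1-\gamma}{L}\one\\0&\gamma\end{pmatrix},
\qquad
\y=\begin{pmatrix}\frac{1-\gamma}{L}\one\\0\end{pmatrix}.
\]
Let $\vv=(\vv',a)\in\Sigma_{L/2}$. The last row and the rows in which $\vv'$ vanishes give $\n{\A_\gamma\vv}\geq|a|/2$. Moreover $\n{\vv'}\leq\n{\A_\gamma\vv}+|a|$. Hence $\tau_{L/2}(\A_\gamma)\leq5$. We also have $\A_\gamma\y=\y$ and $\n{\A_\gamma\e_{L+1}-\y}=\gamma$.

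For $\gamma=0$ the vector $\y$ is a wrong NNLAD minimizer for a noiseless observation of $\e_{L+1}$. So $\Lambda$ cannot be dropped from Theorem \ref{T:NNLAD}.

For $\gamma>0$ the matrix is invertible. A decoder that obeyed the bound of Theorem \ref{T:general} for all $\tau$ at once would have to return $\y$, as one sees by taking $S=L$ and $\tau$ large. Taking $S=1$ and $\tau=5$ would then give $2-\gamma\leq80\gamma$, which is false for small $\gamma$. So no such decoder exists, whatever its running time.

\section{A Decoder Using Truncated Linear Programs}
Suppose we know a vector $\g$ that dominates the part of $\y$ which has not been explained yet. As non-negative columns do not cancel, a scaled column can exceed $\g$ only by creating residual. We therefore cut the columns off at $\g$ and charge the excess linearly. The resulting linear program can be rounded with a variance controlled by $\g$.

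\begin{Lemma}[Sparse Fitting]\label{L:fit}
Let a pooling matrix $\A$, vectors $\y\in\R^M$ and $\g\in\R_+^M$, a set $T\subset[N]$, integers $S,J\geq1$ and numbers $\delta,\gamma>0$ be given. In time polynomial in the input length and $J$ one can deterministically compute $\z\geq0$ with $\|\z\|_0\leq\#T+J$ such that
\[
\n{\A\z-\y}\leq\n{\A\x-\y}+\frac\gamma2\n{\g}+\frac{S\delta}{2\gamma J}
\]
for every $\x\in\Sigma_S\cap\R_+^N$ with $\n{\x|_{T^c}}\leq\delta$ and $\y-\A(\x|_T)\leq\g$.
\end{Lemma}

The proof is in Subsection \ref{S:P2}. An $S$-sparse estimate with error $\delta$ yields such a vector $\g$ with $\n{\g}=\mathcal O(S\delta)$. The factor $S$ appears because we do not know which entries carry the error. A number $J$ of order $\tau^2S^2$ then suffices to halve the error, however small $\delta$ is, until the noise level is reached.

To fix the number of iterations, note that minimizing $\n{\A\z-\y}$ over $\z\geq0$ supported in a given set is a linear program. By Cramer's rule one can compute a number $\delta_*=2^{-\ell^{\mathcal O(1)}}$ such that each of these programs has a minimizer whose entries and residual norm all lie in $\{0\}\cup[\delta_*,\infty)$.

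\begin{Algorithm}\label{A:main}
The input is $(\A,\y,\tau)$. If $\y=0$, return $0$. Otherwise put $\delta_i=2^{-i}\cdot32\tau\n{\y}$, and let $I$ be the first index $i\geq0$ with $\delta_i<\delta_*$.
\begin{enumerate}
\item For each $S\in[N]$, start from $\x^0=0$ and do the following for $i=0,\dots,I$, where $T$ is the support of $\x^i$.
\begin{enumerate}
\item Compute $\z^i$ by Lemma \ref{L:fit} with
\[
\g=|\y-\A\x^i|+\delta_i\A(\one|_T),\qquad\delta=\delta_i,\qquad\gamma=(16\tau S)^{-1},\qquad J=(16\tau S)^2.
\]
\item Compute a minimizer $\tilde\z^i$ of $\n{\A\z-\y}$ over all $\z\geq0$ supported in $T$.
\item Keep the $S$ largest entries of $\z^i$, cap them at $\delta_0$ and round them down to multiples of $\delta_i/(8S)$. Call the result $\x^{i+1}$.
\end{enumerate}
Among all $\z^i$ and $\tilde\z^i$ let $\z_S$ have the smallest residual norm, and call this norm $r_S$.
\item Let $\bar S\in[N]$ be maximal such that $\n{\z_{S'}-\z_{S''}}\leq\tau(r_{S'}+r_{S''})$ for all $S',S''\leq\bar S$. Return a vector $\z_{S'}$ with the smallest $r_{S'}$ among $S'\leq\bar S$.
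\end{enumerate}
\end{Algorithm}

The algorithm never has to verify the assumption on $\tau_K(\A)$. We have not tried to optimize its running time.

\section{Applications}
\subsection{Sparse Approximate Solutions of Non-negative Systems}\label{S:BSZ}
In the problem of \cite{BSZ} one is given a matrix $\A\geq0$, an integer $S\in[N]$, a number $\eps\in(0,1)$ and $\y=\A\x$ for some $\x\in\Sigma_S\cap\R_+^N$. Nothing is assumed about $\tau_K(\A)$. An \emph{$\eps$-solution} is a vector $\z\geq0$ with $\n{\A\z-\y}\leq\eps\n{\y}$. With $\eps$ as part of the input, and under rETH, the conjectured trade-off holds without logarithmic factors.

\begin{Theorem}[Optimal Trade-off]\label{T:BSZ}
\leavevmode
\begin{enumerate}
\item[(a)] An $\eps$-solution with at most $\lceil S/\eps^2\rceil$ non-zero entries can be computed deterministically in time polynomial in $\ell$ and $1/\eps$.
\item[(b)] Assume rETH. For every $p\geq1$ there is $\alpha>0$ such that no randomized algorithm with running time $\mathcal O((\ell/\eps)^p)$ finds, for every instance with probability at least $2/3$, an $\eps$-solution with at most $\alpha S/\eps^2$ non-zero entries. This remains true if $\eps$ is restricted to lie below any fixed positive number.
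\end{enumerate}
\end{Theorem}
\begin{proof}
For (a), delete zero columns and scale the others to sum one. Then $\n{\x}=\n{\y}$, and we may assume $\y\neq0$. Apply Lemma \ref{L:fit} with $T=\emptyset$, $\g=\y$, $\delta=\n{\y}$, $\gamma=\eps$ and $J=\lceil S/\eps^2\rceil$. For (b) see Subsection \ref{S:P4}.
\end{proof}

\subsection{Application for Viral Detection}
In the model of \cite{PBJ}, $x_n$ is the viral load of specimen $n$ and $A_{m,n}$ is the fraction of it that enters pool $m$. Suppose that every specimen enters at most $D$ pools, each with a fraction of at most $2/D$. Then $\Lambda(\A)\leq2$, however the pools were chosen. If any procedure determines the loads of $K$ infected persons with noise amplification $\tau$, then the NNLAD does so for $\lfloor K/(12\tau^2)\rfloor$ persons with amplification $4\tau$. The design need not be random or a lossless expander.

\section{Appendix}
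\subsection{Proof of the NNLAD Recovery Guarantee}\label{S:P1}
The point is that sampling a non-negative vector costs nothing in those rows in which no cancellation can occur.

\begin{Lemma}\label{L:cone}
Under the assumptions of Theorem \ref{T:NNLAD}, let $\#T\leq S$ and $\vv|_{T^c}\geq0$. Then $\n{\vv}\leq2\tau\n{\A\vv}$.
\end{Lemma}
\begin{proof}
Put $\mu=\n{\vv|_{T^c}}$. We may assume $\mu>0$. Let $D=\max_n\|\mathbf a_n\|_0$, $a=\max_{m,n}A_{m,n}$ and $J=\lceil4\tau^2\Lambda(\A)S\rceil$, so that $S+J\leq K$. Draw $n_1,\dots,n_J\in T^c$ independently with probabilities $v_n/\mu$, and set
\[
\tilde\vv=\vv|_T+\frac\mu J\sum_{j=1}^J\e_{n_j}.
\]
Then $\tilde\vv\in\Sigma_K$, $\n{\tilde\vv}=\n{\vv}$ and $\E\tilde\vv=\vv$.

Let $R$ be the union of the supports of the columns in $T$, so $\#R\leq SD$. For $m\notin R$ we have $(\A\tilde\vv)_m\geq0$, and hence $\E|(\A\tilde\vv)_m|=|(\A\vv)_m|$. For $m\in R$ we use
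\[
\operatorname{Var}(\A\tilde\vv)_m\leq\frac\mu J\sum_{n\notin T}v_nA_{m,n}^2\leq\frac{\mu a}J\big(\A(\vv|_{T^c})\big)_m.
\]
These variances sum to at most $\mu^2a/J$. The Cauchy--Schwarz inequality gives
\[
\frac{\n{\vv}}\tau\leq\E\n{\A\tilde\vv}\leq\n{\A\vv}+\mu\sqrt{\frac{SDa}J}\leq\n{\A\vv}+\frac{\n{\vv}}{2\tau}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:NNLAD}]
Let $T$ index $S$ largest entries of $\x$. The lemma applies to $\vv=\x^\#-\x|_T$. Since $\x|_T$ is feasible for the NNLAD,
\[
\n{\A\vv}\leq2\n{\A(\x|_T)-\y}\leq2\n{\A\x-\y}+2d_1(\x,\Sigma_S).
\]
The claim follows from $\n{\x-\x^\#}\leq\n{\vv}+d_1(\x,\Sigma_S)$.
\end{proof}

\subsection{Proof of the Recovery Guarantee for All Pooling Matrices}\label{S:P2}
\begin{proof}[Proof of Lemma \ref{L:fit}]
\emph{The linear program.} For $n\notin T$ and $c\in[0,\delta]$ put
\[
\p_{(n,c)}=\min\{c\,\mathbf a_n,\g\},\qquad q_{(n,c)}=\n{c\,\mathbf a_n-\p_{(n,c)}}.
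\]
Let $C_n$ consist of $0$, $\delta$ and those ratios $g_m/A_{m,n}$, with $A_{m,n}>0$, that lie in $[0,\delta]$. Both $\p_{(n,c)}$ and $q_{(n,c)}$ are affine in $c$ between consecutive points of $C_n$. Let $\omega=(n_\omega,c_\omega)$ range over the pairs with $n_\omega\notin T$ and $c_\omega\in C_{n_\omega}$. We minimize
\begin{equation}\label{E:LP}
\Big\|\A\uu+\sum_\omega w_\omega\p_\omega-\y\Big\|_1+\sum_\omega w_\omega q_\omega
\end{equation}
over $\uu\geq0$ supported in $T$ and weights $w_\omega\geq0$ with $\sum w_\omega\leq S$ and $\sum w_\omega c_\omega\leq\delta$. This is a feasible linear program of polynomial size.

Let $\x$ be as in the statement. Take $\uu=\x|_T$, and write each non-zero $x_n$ with $n\notin T$ as a convex combination of two consecutive points of $C_n$. The coefficients are feasible weights. With $\rho=(\y-\A\uu)_m\leq g_m$ and $t_n=x_nA_{m,n}$, row $m$ contributes
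\[
\Big|\sum_{n\notin T}\min\{t_n,g_m\}-\rho\Big|+\sum_{n\notin T}(t_n-g_m)_+=\Big|\sum_{n\notin T}t_n-\rho\Big|
\]
to \eqref{E:LP}. The identity is trivial if no $t_n$ exceeds $g_m$. Otherwise the first sum is at least $g_m\geq\rho$, and the absolute values can be dropped. So the optimal value is at most $\n{\A\x-\y}$.

\emph{Rounding.} Let $(\uu,w)$ be optimal and put $\bar\p=\sum w_\omega\p_\omega$. Then $\n{\bar\p}\leq\delta$. Draw $\omega_1,\dots,\omega_J$ independently, choosing $\omega$ with probability $w_\omega/S$. With the remaining probability a draw contributes zero to the following sums. Set
\[
\z=\uu+\frac SJ\sum_jc_{\omega_j}\e_{n_{\omega_j}},\qquad\hat\p=\frac SJ\sum_j\p_{\omega_j},\qquad\hat q=\frac SJ\sum_jq_{\omega_j}.
\]
If $g_m=0$, then $\hat p_m=\bar p_m=0$. In the other rows we use $|t|\leq\gamma g_m/2+t^2/(2\gamma g_m)$. This gives
\[
\n{\A\z-\y}\leq\n{\A\uu+\bar\p-\y}+\frac\gamma2\n{\g}+Y,
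\qquad Y:=\hat q+\frac1{2\gamma}\sum_{m:\,g_m>0}\frac{(\hat p_m-\bar p_m)^2}{g_m}.
\]
We have $\E\hat\p=\bar\p$, and $0\leq\p_\omega\leq\g$ implies $\operatorname{Var}\hat p_m\leq(S/J)g_m\bar p_m$. Hence
\[
\E Y\leq\sum_\omega w_\omega q_\omega+\frac{S\delta}{2\gamma J}.
\]
Every outcome with $Y\leq\E Y$ therefore has the required property. As $Y$ is quadratic in a sum of independent terms, its conditional expectations can be computed in polynomial time. We find such an outcome by fixing $\omega_1,\dots,\omega_J$ in turn without increasing the conditional expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:general}]
The number $I$ is polynomially bounded, and step 1(c) keeps the bit length of every $\x^i$ polynomially bounded. This gives the running time. All candidates computed for a value $S$ have at most $S+J\leq257\tau^2S^2$ non-zero entries.

Fix an $S$ that satisfies the assumption. If $\y=0$, the claim follows by applying $\tau_K(\A)\leq\tau$ to a best $S$-term approximation of $\x$. So let $\y\neq0$. Let $\x^\circ$ minimize the residual over $\Sigma_S\cap\R_+^N$, chosen as in the definition of $\delta_*$, and put $\eta=\n{\A\x^\circ-\y}$. We first show that
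\begin{equation}\label{E:5eta}
r_S\leq5\eta.
\end{equation}

Suppose that $\n{\x^i-\x^\circ}\leq\delta_i$ and $\eta\leq\delta_i$. Then $\n{\x^\circ|_{T^c}}\leq\delta_i$. Since $\A\geq0$,
\[
\y-\A(\x^\circ|_T)=(\y-\A\x^i)+\A(\x^i-\x^\circ|_T)\leq\g.
\]
Moreover $\n{\g}\leq\eta+\delta_i+S\delta_i\leq3S\delta_i$. Lemma \ref{L:fit} yields
\begin{equation}\label{E:step}
\n{\A\z^i-\y}\leq\eta+\frac{\delta_i}{8\tau}.
\end{equation}
As $\z^i-\x^\circ\in\Sigma_K$, we get $\n{\z^i-\x^\circ}\leq2\tau\eta+\delta_i/8$. Keeping the $S$ largest entries at most doubles this distance. We have $\eta\leq\n{\y}$ and therefore $\n{\x^\circ}\leq2\tau\n{\y}\leq\delta_0$, so capping does not increase it. Rounding adds at most $\delta_i/8$. Thus
\[
\n{\x^{i+1}-\x^\circ}\leq4\tau\eta+\tfrac38\delta_i,
\]
which is at most $\delta_{i+1}$ if $\delta_i\geq32\tau\eta$.

At the start we have $\n{\x^0-\x^\circ}\leq\delta_0$ and $\delta_0\geq32\tau\eta$. If $\eta>0$, then $\eta\geq\delta_*$, so there is a first $i\leq I$ with $\delta_i<32\tau\eta$. It satisfies $\delta_i\geq16\tau\eta$ and, by induction, $\n{\x^i-\x^\circ}\leq\delta_i$. So \eqref{E:step} gives \eqref{E:5eta}. If $\eta=0$, the induction gives $\n{\x^I-\x^\circ}<\delta_*$. Then the support of $\x^I$ contains that of $\x^\circ$, and $\tilde\z^I$ has residual zero. This proves \eqref{E:5eta}.

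For $S',S''\leq S$ we have $\z_{S'}-\z_{S''}\in\Sigma_K$. Hence $\bar S\geq S$, and step 2 ensures $\n{\x^\#-\z_S}\leq2\tau r_S$. Let $\x'\geq0$ be a best $S$-term approximation of $\x$ and put $\eta'=\n{\A\x'-\y}\geq\eta$. Then
\[
\n{\x^\#-\x'}\leq2\tau r_S+\tau(r_S+\eta')\leq16\tau\eta'.
\]
It remains to use $\eta'\leq\n{\A\x-\y}+d_1(\x,\Sigma_S)$ and $\n{\x-\x'}=d_1(\x,\Sigma_S)$.
\end{proof}

\subsection{Proof of the Lower Bound}\label{S:P3}
We first encode a formula in a signed linear system. Its solution has $L^{o(1)}$ non-zero entries, while the system is well conditioned on $\Sigma_L$. Removing the signs takes about $L$ slack variables, which would destroy this gap. We regain a factor $d\leq L$ by replacing each variable with $d$ copies. About $L$ further slack variables suffice to keep the copies equal.

\subsubsection*{Linear Condensers}
Linear maps $H_1,\dots,H_D:\F_2^n\to\F_2^b$ form an \emph{$(L,\theta)$-condenser} if $\E_j\#H_j(U)\geq(1-\theta)\#U$ whenever $\#U\leq L$. The \emph{matrix} of the condenser has columns $\rho\in\F_2^n$ and rows in $[D]\times\F_2^b$. Column $\rho$ has the entry $1/D$ in the rows $(j,H_j\rho)$ and is zero elsewhere.

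\begin{Lemma}[\cite{GUV}; for the linearity see \cite{Che}]\label{L:GUV}
For integers $a,n\geq1$, $L\geq2$ and $\theta\in(0,1)$ there is an $(L,\theta)$-condenser on $\F_2^n$ with
\[
D\leq\big(2n\log_2(2L)/\theta\big)^{a+1}\quad\text{and}\quad2^b\leq D\,(2L)^{1+1/a}.
\]
Its maps can be computed in time polynomial in $D$.
\end{Lemma}
\begin{proof}
Let $E$ be an irreducible polynomial of degree $n$ over $\F_q$. Join each polynomial $f$ of degree less than $n$ to the $q$ points
\[
\big(y,\ f(y),\ (f^h\bmod E)(y),\ \dots,\ (f^{h^{m-1}}\bmod E)(y)\big),\qquad y\in\F_q.
\]
By \cite[Theorem 3.3]{GUV}, every set $U$ of at most $h^m$ polynomials has at least $(q-(n-1)(h-1)m)\,\#U$ neighbors. Put $l=\lceil\log_2L\rceil$ and let $r$ be minimal with $2^r\geq nl/\theta$. Choose $h=2^{ar}$, $q=2^{(a+1)r}$ and $m=\lceil l/(ar)\rceil$. Then $h^m\geq L$ and $nhm\leq\theta q$. Since $h$ and $q$ are powers of two, for each $y$ the last $m$ coordinates depend $\F_2$-linearly on $f$. Restrict these $D=q$ maps to polynomials with coefficients in $\F_2$. The output length is $b=m(a+1)r\leq(1+1/a)l+\log_2q$. The polynomial $E$ can be found by \cite{Sho}.
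\end{proof}

The next lemma is the ordering argument of \cite{BGIKS}. Given $W:\F_2^n\to\R_+$, order its support by decreasing value. Call an element of the support \emph{$j$-shadowed} if an earlier element has the same image under $H_j$. The map $H_j$ is injective on the remaining elements of the support.

\begin{Lemma}\label{L:shadow}
For an $(L,\theta)$-condenser and $\|W\|_0\leq L$, the total weight of the $j$-shadowed elements is at most $\theta\n{W}$ on average over $j$. The matrix $\Phi$ of the condenser satisfies $\n{\Phi\vv}\geq(1-2\theta)\n{\vv}$ for $\vv\in\Sigma_L$.
\end{Lemma}
\begin{proof}
An initial segment $U$ contains $\#U-\#H_j(U)$ shadowed elements, which is at most $\theta\,\#U$ on average. The function $W$ is a non-negative combination of indicators of initial segments. This gives the first claim. For the second take $W=|\vv|$. On each fiber of $H_j$, the sum of the entries of $\vv$ has modulus at least the weight of the first element minus the weight of the shadowed ones.
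\end{proof}

\subsubsection*{A Well Conditioned Encoding of a Formula}
Fix an integer $\beta>3p/c_0$ and put $C=\beta^3$. Let $\varphi$ be a 3-CNF formula on $t$ variables with at most one satisfying assignment. After adding $\mathcal O(\sqrt t)$ variables that are forced to be zero, we have $t=k^2$. We view assignments as matrices $X\in\F_2^{k\times k}$. Put
\[
L=2^{\lceil\sqrt k\rceil}.
\]
Asymptotic notation refers to $t\to\infty$ with the other parameters fixed, and $t$ is assumed to be large. Note that $t^{\mathcal O(1)}=L^{o(1)}$ and $L^{\mathcal O(1)}=2^{o(t)}$.

Split the $k$ rows into $\beta$ groups of size at most $\lceil k/\beta\rceil$. Let $c$ range over the $C$ unions of an ordered triple of groups, counted with repetition. The variables of each clause lie in the rows of some $c$. By Lemma \ref{L:GUV} with $a=1$, take a $(2kL,\theta)$-condenser $H_1,\dots,H_D\in\F_2^{b\times k}$ with
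\[
\theta=\frac1{32C^2k},\qquad D=t^{\mathcal O(1)},\qquad b=\mathcal O(\sqrt k),\qquad b\leq k.
\]
Let $G_{c,i}$ be the coordinate projection $\F_2^k\to\F_2^c$ stacked on top of $H_i$. We introduce two kinds of \emph{views}, each view having its own set of \emph{labels}.
\begin{itemize}
\item The row view $(c,i)$, $i\in[D]$, has as labels the matrices $\sigma\in\F_2^{(c\sqcup[b])\times k}$ whose rows indexed by $c$ satisfy all clauses that lie in these rows.
\item The column view $j\in[D]$ has as labels all matrices $\omega\in\F_2^{k\times b}$.
\end{itemize}
There are $N_0\leq2^{3t/\beta+o(t)}$ labels in total. A satisfying assignment $X$ determines the \emph{true labels} $\sigma=G_{c,i}X$ and $\omega=XH_j^T$. They obey $\sigma H_j^T=G_{c,i}\omega$.

Let $\mu_{c,i}$ and $\nu_j$ be real functions, of any sign, on the labels of the respective views. For $\pi\in\F_2^{(c\sqcup[b])\times b}$ define
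\[
u_{c,i,j}(\pi)=\sum_{\sigma:\ \sigma H_j^T=\pi}\mu_{c,i}(\sigma)-\sum_{\omega:\ G_{c,i}\omega=\pi}\nu_j(\omega).
\]
We measure the size of $(\mu,\nu)$ and its inconsistency by
\[
P_\mu=\sum_c\E_i\n{\mu_{c,i}},\quad P_\nu=\E_j\n{\nu_j},\quad
\Delta=\sum_c\E_{i,j}\n{u_{c,i,j}},\quad\Delta_0=\E_j\Big|\sum_\omega\nu_j(\omega)\Big|.
\]

\begin{Proposition}\label{P:rigid}
If $(\mu,\nu)$ has at most $L$ non-zero values in total, then $P_\mu+P_\nu\leq10C(\Delta+\Delta_0)$.
\end{Proposition}
\begin{proof}
Put $P=P_\mu+P_\nu$ and $\kappa=2Ck\theta P=P/(16C)$.

\emph{Removing collisions.} For $\rho\in\F_2^k$ let
\[
W(\rho)=\sum_c\E_i\sum_{\sigma\text{ with a row equal to }\rho}|\mu_{c,i}(\sigma)|.
\]
A label $\sigma$ has at most $2k$ rows, so $\|W\|_0\leq2kL$ and $\n{W}\leq2kP_\mu$. Obtain $\mu^j_{c,i}$ from $\mu_{c,i}$ by setting it to zero on all labels with a $j$-shadowed row. Lemma \ref{L:shadow} gives
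\begin{equation}\label{E:mu}
\sum_c\E_{i,j}\|\mu_{c,i}-\mu_{c,i}^j\|_1\leq2k\theta P_\mu.
\end{equation}
For fixed $j$, the map $H_j$ is injective on the set of all rows of all labels in the supports of the functions $\mu^j_{c,i}$.

In the same way, for each $j$ give $\rho\in\F_2^k$ the total $|\nu_j|$-weight of the labels with a column equal to $\rho$. Obtain $\nu_j^i$ by setting $\nu_j$ to zero on all labels with an $i$-shadowed column. Then
\begin{equation}\label{E:nu}
\E_{i,j}\|\nu_j-\nu_j^i\|_1\leq k\theta P_\nu,
\end{equation}
and $\omega\mapsto G_{c,i}\omega$ is injective on the support of $\nu_j^i$.

Define $u'_{c,i,j}$ like $u_{c,i,j}$, but from $\mu_{c,i}^j$ and $\nu_j^i$. By \eqref{E:mu} and \eqref{E:nu},
\[
\Delta':=\sum_c\E_{i,j}\|u'_{c,i,j}\|_1\leq\Delta+\kappa.
\]

\emph{Column views.} Fix $i$ and $j$. Call a label $\omega$ in the support of $\nu_j^i$ \emph{matched} if for every $c$ there is a $\sigma_c$ in the support of $\mu_{c,i}^j$ with $\sigma_cH_j^T=G_{c,i}\omega$. If this fails for some $c$, then $u'_{c,i,j}(G_{c,i}\omega)=-\nu_j(\omega)$ by injectivity. So the unmatched labels have total $|\nu_j^i|$-weight at most $\sum_c\|u'_{c,i,j}\|_1$.

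Let $\omega$ be matched. For $r\in c$, the map $H_j$ sends row $r$ of $\sigma_c$ to row $r$ of $\omega$. By injectivity, row $r$ of $\sigma_c$ is the same for all $c$ that contain $r$. These common rows form a matrix $X$ that satisfies every clause, and $\omega=XH_j^T$. Since $\varphi$ has at most one satisfying assignment, at most one label is matched.

The $\ell_1$-norm of a function is at most the modulus of its sum plus twice its $\ell_1$-norm outside any one point. Hence
\[
\n{\nu_j}\leq\Big|\sum_\omega\nu_j(\omega)\Big|+2\|\nu_j-\nu_j^i\|_1+2\sum_c\|u'_{c,i,j}\|_1.
\]
Averaging gives $P_\nu\leq\Delta_0+2\Delta+3\kappa$.

\emph{Row views.} The map $\sigma\mapsto\sigma H_j^T$ is injective on the support of $\mu_{c,i}^j$. Thus $\|\mu_{c,i}^j\|_1\leq\n{\nu_j}+\|u'_{c,i,j}\|_1$. With \eqref{E:mu} we get $P_\mu\leq CP_\nu+\Delta+2\kappa$. Altogether
\[
P\leq(C+1)(\Delta_0+2\Delta+3\kappa)+\Delta+2\kappa\leq5C(\Delta+\Delta_0)+8C\kappa,
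\]
and $8C\kappa=P/2$.
\end{proof}

\subsubsection*{The Reduction}
\begin{proof}[Proof of Theorem \ref{T:hard}]
We take $\tau=2240C^2$. By decreasing $\lambda$ and $\eps$ by the same small amount we may assume that $\lambda$ is rational. Fix an integer $a$ with
\begin{equation}\label{E:a}
(1+3/a)(1+\lambda-\eps)<1+\lambda.
\end{equation}
Both condensers below come from Lemma \ref{L:GUV} with this $a$.

\emph{Step 1: A signed matrix with few rows.} Embed the domain of each $u_{c,i,j}$ into $\F_2^{2t}$. Let $\Phi$ be the matrix of an $(L,1/4)$-condenser on this space, with $D'=t^{\mathcal O(1)}$ maps. Write vectors in $\R^{N_0}$ as $\vv=(\mu,\nu)/D$, so that $\n{\vv}=P_\mu+P_\nu$. Define $\B$ by letting $\B\vv$ consist of
\[
\frac{\Phi u_{c,i,j}}{2CD^2}\quad\text{for all }c,i,j
\qquad\text{and}\qquad
\frac1{2CD}\sum_\omega\nu_j(\omega)\quad\text{for all }j.
\]
This matrix has $M_0\leq L^{1+1/a+o(1)}$ rows. Its columns have $\ell_1$-norm $1/(2C)$ or $(C+1)/(2C)$, so at most one. Its non-zero entries are $\pm1/(2CDD')$ in the rows of the first kind and $1/(2C)$ in the others. Lemma \ref{L:shadow} and Proposition \ref{P:rigid} give
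\[
\tau_L(\B)\leq\tau':=40C^2.
\]
If $\varphi$ is satisfiable, let $\w$ have the entry $1/D$ at each true label and zero elsewhere. Then $\|\w\|_0=(C+1)D$ and $\n{\w}=V:=C+1$. Moreover $\B\w=\mathbf f$, where $\mathbf f$ is $0$ in the rows of the first kind and $1/(2CD)$ in the others.

\emph{Step 2: Copies and slack variables.} Let $Z=\F_2^{\lfloor\lambda\log_2L\rfloor}$ and $d=\#Z$, so $L^\lambda/2\leq d\leq L^\lambda$. Identify $[N_0]$ with a subset of $\F_2^{n_0}$, where $n_0=\mathcal O(t)$. Take an $(Ld,1/8)$-condenser on $\F_2^{n_0}\times Z$. A linear map that is not injective on $\{0\}\times Z$ sends this set to at most $d/2$ points. So at most a quarter of the maps are of this kind, and we discard them. The remaining $D''=t^{\mathcal O(1)}$ maps $H''_j$ form an $(Ld,1/6)$-condenser. Let $\Psi$ be its matrix, restricted to the columns in $[N_0]\times Z$.

An element $\zeta\in Z$ acts on the columns of $\Psi$ by translating the second coordinate, and on the rows by $(j,\pi)\mapsto(j,\pi+H''_j(0,\zeta))$. By linearity, $\Psi$ commutes with these actions. Every orbit of rows has exactly $d$ elements. The number of orbits is therefore
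\[
M_1\leq L^{o(1)}(Ld)^{1+1/a}/d\leq L^{1+2/a+o(1)}.
\]
Let the $M_1$ columns of $\mathbf E$ be the uniform probability vectors on these orbits. For $\z\in\R^{[N_0]\times Z}$ put $\bar z_n=\sum_\zeta z_{n,\zeta}$. For $\h\in\R^{M_1}$ and $\h'\in\R^{M_0}$ define
\[
\A^0(\z,\h,\h')=\frac12\begin{pmatrix}\Psi\z+\mathbf E\h\\\B_+\bar\z+\h'\\\B_-\bar\z+\h'\end{pmatrix},
\qquad
\y^0=\frac12\begin{pmatrix}V\mathbf E\one\\\mathbf f+V\one\\V\one\end{pmatrix}.
\]
The matrix $\A^0$ is non-negative with column sums in $[1/2,1]$. Both $\A^0$ and $\y^0$ can be written down without knowing an assignment.

Suppose that $\varphi$ is satisfiable, and put $z_{n,\zeta}=w_n/d$. Then $\Psi\z$ is invariant under $Z$. So $\Psi\z=\mathbf E\h_0$ for some $\h_0\geq0$ with $\n{\h_0}=V$. The vectors $\h=V\one-\h_0$ and $\h'=V\one-\B_-\w$ are non-negative, and $\A^0(\z,\h,\h')=\y^0$. The number of non-zero entries of this solution is at most
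\[
(C+1)Dd+M_1+M_0\leq S:=\lceil L^{1+3/a}\rceil.
\]

\emph{Step 3: Conditioning.} We show that $\tau_{Ld/2}(\A^0)\leq\tau$. Let $(\z,\h,\h')\in\Sigma_{Ld/2}$ be arbitrary. Let $e_1,e_2,e_3$ be the $\ell_1$-norms of the three blocks of $2\A^0(\z,\h,\h')$, and let $e$ be their sum.

Since $\mathbf E\h$ is invariant, subtracting the first block from its translate gives $\n{\Psi(\z-\zeta\z)}\leq2e_1$ for all $\zeta\in Z$. As $\z-\zeta\z\in\Sigma_{Ld}$, Lemma \ref{L:shadow} yields $\n{\z-\zeta\z}\leq4e_1$. Averaging over $\zeta$ we obtain
\begin{equation}\label{E:flat}
\sum_{n,\zeta}|z_{n,\zeta}-\bar z_n/d|\leq4e_1.
\end{equation}
Let $F$ be the set of $n$ for which more than $d/2$ of the entries $z_{n,\zeta}$ are non-zero. Then $\#F\leq L$. Each $n\notin F$ contributes at least $|\bar z_n|/2$ to \eqref{E:flat}, so $\n{\bar\z|_{F^c}}\leq8e_1$. Subtracting the last two blocks gives $\n{\B\bar\z}\leq e_2+e_3$. Therefore
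\[
\n{\bar\z|_F}\leq\tau'(e_2+e_3+8e_1)\leq8\tau'e.
\]
With \eqref{E:flat} we get $\n{\z}\leq(12+8\tau')e\leq9\tau'e$. Finally, $\n{\h}=\n{\mathbf E\h}\leq e_1+\n{\z}$ and $\n{\h'}\leq e_2+\n{\z}$. In total,
\[
\n{(\z,\h,\h')}\leq28\tau'e=\tau\n{\A^0(\z,\h,\h')}.
\]
By \eqref{E:a} we have $Ld/2\geq L^{1+\lambda}/4\geq S^{1+\lambda-\eps}$.

\emph{Step 4: Passing to a graph.} The non-zero entries of $\A^0$ have the form $r_ms_n$. The row factor $r_m$ is $1/(2D'')$ in the first block. In the other two blocks it is $1/(4CDD')$ or $1/(4C)$, according to the kind of the row of $\B$. The column factor $s_n$ is $1$ for the columns of $\z$ and $D''/d$ for those of $\h$. For a column of $\h'$ it is $1/(2r_m)$, where $r_m$ is the common factor of its two rows. In all cases $s_n\geq1/d$.

Put $R=4CDD'D''=L^{o(1)}$. Each $Rr_m$ is an integer. Replace row $m$ of $\A^0$ and of $\y^0$ by $Rr_m$ copies, each divided by $Rr_m$. This preserves the solutions and the $\ell_1$-norms of all images. All non-zero entries of column $n$ now equal $s_n/R$, so there are at most $Rd$ of them. Next divide each column by its sum. The result is a random walk matrix $\A$ with
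\[
\Lambda(\A)\leq Rd\leq L^{\lambda+o(1)}\leq S^\lambda.
\]
Since the column sums were at most one, this scaling does not increase $\tau_K$. It does not change the support of the solution.

\emph{Step 5: Conclusion.} The instance has bit length at most $2^{3t/\beta+o(t)}$ and can be built within the same time bound. If $\varphi$ is satisfiable, it meets all promises of the theorem, and the support of its solution reveals the true labels and hence the satisfying assignment. Suppose that the algorithm in the statement exists. We run it with a clock and accept only if its output yields a satisfying assignment. This decides $\varphi$ in time $2^{3pt/\beta+o(t)}$, which contradicts $3p/\beta<c_0$.
\end{proof}

\subsection{Proof of the Optimal Trade-off}\label{S:P4}
\begin{proof}[Proof of Theorem \ref{T:BSZ}(b)]
We use the views and labels of Subsection \ref{S:P3}. Embed the domains of the functions $u_{c,i,j}$ into one set of size $2^{(k+b)b}=2^{o(t)}$. Let $\xi$ range over an explicit family of $2^{o(t)}$ sign functions on this set whose values are uniform and four-wise independent \cite{ABI}. The second moment of $\langle\xi,u\rangle$ is $\|u\|_2^2$ and its fourth moment is at most $3\|u\|_2^4$. H\"older's inequality gives $\E_\xi|\langle\xi,u\rangle|\geq\|u\|_2/\sqrt3$.

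For $(\mu,\nu)\geq0$ consider the three families of equations
\[
\n{\mu_{c,i}}=1,\qquad\n{\nu_j}=1,\qquad
\tfrac12\big(\n{\mu_{c,i}}+\n{\nu_j}+\langle\xi,u_{c,i,j}\rangle\big)=1.
\]
They are linear with coefficients in $\{0,1\}$. Divide each equation by the size of its family. This gives a non-negative system with $\n{\y}=3$. Suppose that $\varphi$ is satisfiable. Then the indicator of the true labels is a solution with $S=(C+1)D$ non-zero entries. Put $\eps=1/t$.

Let $(\mu,\nu)$ be an $\eps$-solution with at most $\alpha S/\eps^2$ non-zero entries, where $\alpha\leq1$. The mean errors in the three families sum to at most $3\eps$. Hence $\E_{c,i,j,\xi}|\langle\xi,u_{c,i,j}\rangle|\leq6\eps$ and $\E_{c,i,j}\|u_{c,i,j}\|_2\leq11\eps$. Also
\[
\E_{c,i,j}\|u_{c,i,j}\|_0\leq\frac{\alpha S}{D\eps^2}\leq\frac{2C\alpha}{\eps^2}.
\]
Let $\gamma>0$. By Markov's inequality, all but a fraction $\gamma$ of the triples satisfy $\|u_{c,i,j}\|_0\leq2C\alpha/(\gamma\eps^2)$. For these we apply the Cauchy--Schwarz inequality. For the others we use
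\[
\n{u_{c,i,j}}\leq2+\big|\n{\mu_{c,i}}-1\big|+\big|\n{\nu_j}-1\big|.
\]
It follows that
\[
\Delta/C\leq11\sqrt{2C\alpha/\gamma}+2\gamma+3\eps.
\]
The difference between $(\mu,\nu)$ and the indicator of the true labels has $t^{\mathcal O(1)}\leq L$ non-zero values. It has the same $\Delta$, and it has $\Delta_0\leq3\eps$. Choose first $\gamma$ and then $\alpha$ small enough in terms of $C$. For large $t$, Proposition \ref{P:rigid} shows that this difference has $P_\mu+P_\nu<1/2$.

For each $c$, give an assignment of the rows in $c$ the total $\mu_{c,i}$-weight of the labels that contain it, averaged over $i$. The restriction of the satisfying assignment is then the only one with weight above $1/2$. So an algorithm as in (b) would find the satisfying assignment in time $2^{3pt/\beta+o(t)}$. As in Step 5, this contradicts rETH. Since $\eps=1/t\to0$, the last assertion follows as well.
\end{proof}

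\begin{small}
\begin{thebibliography}{BGIKS08}
\bibitem[ABI86]{ABI} N. Alon, L. Babai and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. \emph{J. Algorithms} 7, 1986.
\bibitem[AGR15]{AGR} Z. Allen-Zhu, R. Gelashvili and I. Razenshteyn. Restricted isometry property for general $p$-norms. \emph{SoCG}, 2015. arXiv:1407.2178.
\bibitem[AS21]{AS} K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. \emph{J. Mach. Learn. Res.} 22, 2021.
\bibitem[BGIKS08]{BGIKS} R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. \emph{Allerton}, 2008.
\bibitem[BSZ15]{BSZ} A. Bhaskara, A. T. Suresh and M. Zadimoghaddam. Sparse solutions to nonnegative linear systems and applications. arXiv:1501.01689, 2015.
\bibitem[Che10]{Che} M. Cheraghchi. \emph{Applications of Derandomization Theory in Coding}. PhD thesis, EPFL, 2010.
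\bibitem[CIKP08]{CIKP} C. Calabro, R. Impagliazzo, V. Kabanets and R. Paturi. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \emph{J. Comput. System Sci.} 74, 2008.
\bibitem[CSW10]{CSW} V. Chandar, D. Shah and G. Wornell. A simple message-passing algorithm for compressed sensing. \emph{ISIT}, 2010.
\bibitem[GUV09]{GUV} V. Guruswami, C. Umans and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh--Vardy codes. \emph{J. ACM} 56, 2009.
\bibitem[KDXH09]{KDXH} M. A. Khajehnejad, A. G. Dimakis, W. Xu and B. Hassibi. Sparse recovery of positive signals with minimal expansion. arXiv:0902.4045, 2009.
\bibitem[KJ16]{KJ} R. Kueng and P. Jung. Robust nonnegative sparse recovery and the nullspace property of 0/1 measurements. arXiv:1603.07997, 2016.
\bibitem[KLM19]{KLM} Karthik C. S., B. Laekhanukit and P. Manurangsi. On the parameterized complexity of approximating dominating set. \emph{J. ACM} 66, 2019.
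\bibitem[Lep90]{Lep} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1990.
\bibitem[LM17]{LM} G. Lecu\'e and S. Mendelson. Sparse recovery under weak moment assumptions. \emph{J. Eur. Math. Soc.} 19, 2017.
\bibitem[LMW26]{LMW} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
\bibitem[PBJ20]{PBJ} H. B. Petersen, B. Bah and P. Jung. Efficient tuning-free $\ell_1$-regression of nonnegative compressible signals. arXiv:2003.13092, 2020.
\bibitem[Pis81]{Pis} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--81.
\bibitem[PS94]{PS} A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. \emph{STOC}, 1994.
\bibitem[Sho90]{Sho} V. Shoup. New algorithms for finding irreducible polynomials over finite fields. \emph{Math. Comp.} 54, 1990.
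\bibitem[WXT10]{WXT} M. Wang, W. Xu and A. Tang. A unique ``nonnegative'' solution to an underdetermined system: from vectors to matrices. arXiv:1003.4778, 2010.
\bibitem[ZJ24]{ZJ} H. B. Zarucha and P. Jung. Non-negative sparse recovery at minimal sampling rate. arXiv:2409.00503, 2024.
\end{thebibliography}
\end{small}
\end{document}
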